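# Field Size Requirements for Observable Networks of Agents under Node Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents can be designed at minimum cost to remain structurally observable when any $k$ agents fail. To run it in exact arithmetic, one needs a single choice of scalar, time-invariant weights from a finite field that is observable after each such failure. This paper asks how large that field must be. For all sufficiently large $k$ and all $N\ge 2k^{7/6}$, it constructs a minimum cost network of $N$ agents that requires more than $2^{k^{1/6}/6}$ field elements, in every characteristic. Hence no field size polynomial in $N$ and $k$ serves all minimum cost designs. In contrast, $2(k+1)N$ elements suffice for every acyclic design. Finally, even for $k=1$, remaining observable after every failure that the structure survives can require $2^{\Omega(N)}$ elements, which is optimal up to the constant in the exponent.

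**Index Terms:** distributed networks, structural systems, observability, finite fields, node failures, field size

## I. Introduction

Consider a group of sensors that repeatedly combine their states with those of their neighbors, while a fusion center reads a few of them and reconstructs the initial state of the whole group. Over the real numbers this reconstruction can be badly conditioned. Over a finite field $\mathbb F_q$ it is exact, and each stored or transmitted value occupies about $\log_2 q$ bits. The field size is therefore part of the price of every link.

The $N$ sensors follow the dynamics
$$\mathbf x(t+1)=A\mathbf x(t),\qquad \mathbf y(t)=C\mathbf x(t),\tag{1}$$
where $A$ respects the links and $C$ reads the measured sensors. Kruzick, Pequito, Kar, Moura, and Aguiar [1] give an algorithm that selects a cheapest set of links providing each sensor with $k+1$ disjoint paths to the fusion center. The result is structurally observable after any $k$ sensor failures. To obtain actual weights, they propose sampling from a large finite field. They rely on Sundaram and Hadjicostis [2], who show that $q\ge N$ suffices for a tree with self-loops.

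After each failure some tree survives, so each failure taken alone can be handled with $q\ge N$. However, the weights are chosen before the failure occurs. How large must the field be for one choice to serve all failures? A union bound gives $\log_2 q=O(k\log N)$ for $k\ge1$, while a star shows only that about $\log_2N$ bits are necessary. We know of no better bound in either direction. This paper proves the following.

1. For infinitely many $N$, with $k=\Theta(N^{6/7})$, the algorithm of [1] can output a network that needs more than $N^{1/7}/7$ bits per value to tolerate $k$ failures (Theorem 4).
2. If the designed network has no directed cycles other than self-loops, then $q\ge 2(k+1)N$ suffices. This is optimal up to a constant factor for fixed $k$ (Theorem 5).
3. The simulations in [1] show that a designed structure often survives more than $k$ failures. Weights that are observable whenever the structure survives need $\Theta(N)$ bits per value in the worst case, already for $k=1$ (Theorem 6).

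Union bounds over failure patterns are standard in network coding [3]. Real weights serving a prescribed family of link failures are designed in [4], and field sizes for network error correction are studied in [5]. The closest results we know concern matrices with prescribed zeros. The graph condition for tolerating $k$ failures resembles the condition under which a zero pattern supports a maximum distance separable code, and for that problem fields of linear size suffice [6], [7]. Large lower bounds are known for maximally recoverable codes, which must correct every pattern that generic coefficients correct [8], [9], [10]. Theorem 6 is a result of that kind. Theorem 4 needs only the threshold requirement of $k$ failures. The obstruction arises because observability imposes a rank condition at every candidate eigenvalue simultaneously.

Section II collects the results used, and Section III describes the networks. Section IV states and proves the bounds. Section V lists what remains open.

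## II. Background Concepts

This section records the tools needed later. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

### A. System Theory Concepts

A pair $(A,C)$ with $N$ states is **observable** if the matrix obtained by stacking $C,CA,\dots,CA^{N-1}$ has rank $N$. This property is unchanged by extending the field.

**Theorem 1 (Eigenvector Test [11]).** *The pair $(A,C)$ is unobservable if and only if, over some extension field, there are $\lambda$ and $\mathbf x\neq0$ with $A\mathbf x=\lambda\mathbf x$ and $C\mathbf x=0$.*

**Theorem 2 (Forests [2]).** *Suppose the links form a spanning forest directed toward measured roots and every node has a self-loop. Then observable weights exist over every $\mathbb F_q$ with $q\ge N$.*

### B. Finite Field Concepts

**Theorem 3 (Sums and Products [12]).** *If $S_1,\dots,S_4\subseteq\mathbb F_Q$ satisfy $|S_1||S_2||S_3||S_4|>Q^3$, then $s_1s_2=s_3+s_4$ has a solution with $s_i\in S_i$.*

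For a probability distribution $\kappa$ on a finite abelian group $G$ and a character $\chi$, let $\hat\kappa(\chi)=\sum_x\kappa(x)\chi(x)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|\kappa-\mathrm{unif}\|_1^2\le\sum_{\chi\ne1}|\hat\kappa(\chi)|^2,\qquad \sum_\chi|\hat\kappa(\chi)|^2\le|G|\max_x\kappa(x).\tag{2}$$

### C. Entropy Concepts

Write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. If $P'$ is the product of the marginals of $P$, then $\mathrm{KL}(P\|P')$ is the sum of the marginal entropies minus $H(P)$. If $P$ is supported on a set $S$, then $\mathrm{KL}(P\|P')\ge-\log P'(S)$.

## III. Formal Network Description

A **network** is a directed graph on $N$ sensor nodes, some of which are **measured**. A **link** joins two distinct sensors. Every sensor also has a self-loop, which is not counted as a link. An **instantiation** over $\mathbb F_q$ is a matrix $A$ with $A_{wv}=0$ unless $w=v$ or $v\to w$ is a link. The matrix $C$ reads each measured state separately. Rescaling its rows by nonzero constants or repeating them has no effect on observability.

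As in [1], a set $U$ of sensors fails before the dynamics begin and is known to the fusion center. The rows and columns of $A$, and the columns of $C$, indexed by $U$ are deleted. The structure **survives** $U$ if every remaining sensor has a path avoiding $U$ to a measured sensor. Because of the self-loops, this is exactly structural observability of the remaining network.

A network is **$k$-robust** if its structure survives every $U$ with $|U|\le k$. An instantiation is **$\ell$-faithful** if it is observable after every failure of at most $\ell$ sensors that the structure survives. Thus the design problem of [1] calls for a $k$-faithful instantiation of a $k$-robust network.

Every unmeasured sensor of a $k$-robust network has at least $k+1$ outgoing links. Call the network **tight** if each has exactly $k+1$ and no link leaves a measured sensor.

**Remark 1 (Minimum Cost).** *Every tight $k$-robust network is an output of Algorithm 1 of [1].*

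To see this, connect each measured sensor to the fusion center through $k+1$ backbone nodes of its own. By Menger's theorem, every sensor then has $k+1$ internally disjoint paths to the fusion center. Every sensor has exactly $k+1$ outgoing connections, so the algorithm must keep them all.

**Lemma 1 (Nonzero Weights).** *In a $k$-faithful instantiation of a tight $k$-robust network, every link has nonzero weight.*

**Proof.** If $v\to w$ has weight zero, let the other $k$ out-neighbors of $v$ fail. The unit vector at $v$ is then an eigenvector with zero output. ∎

**Remark 2 (Union Bound).** *Every network has an $\ell$-faithful instantiation whenever $q\ge N^2\sum_{i\le\ell}\binom Ni$.*

Indeed, for each failure set that the structure survives, Theorem 2 shows that some maximal minor of the remaining observability matrix is a nonzero polynomial in the weights. Its degree is less than $N^2$. The product of these minors has degree less than $q$, so it is nonzero at some point over $\mathbb F_q$.

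## IV. Field Size Problem

This section examines how far Remark 2 can be improved by a careful choice of weights.

### A. Networks Requiring Large Fields

For large $k$, put
$$m=\lfloor k^{1/6}\rfloor-1,\qquad n=m+1,\qquad L=m^3,\qquad D=mLn.$$
Let $\mathcal I=[m]\times[L]\times\{0,\dots,m\}$. Then $|\mathcal I|=D$ and $m+mD\le k$.

**Construction 1**

**Input:** A large integer $k$ and an integer $N\ge2k^{7/6}$.

**Step 1:** Create $k+1$ disjoint directed paths, called **tracks**. Their last nodes are the only measured sensors. The tracks are:

- a single node $b_0$;
- for each $i\in[m]$, a **probe track** $p_{i,1}\to\cdots\to p_{i,L+1}$, whose first node is also called $b_i$;
- for each $s\in\mathcal I\times[m]$, a **switch track** $a_s\to c_s\to o_s$;
- $k-m-mD$ single nodes, called **idle**.

**Step 2:** For each $h\in\{0,\dots,m\}$, add a **delay line** of new nodes $d_{h,m}\to\cdots\to d_{h,1}$ and the link $d_{h,1}\to b_h$.

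**Step 3:** For each $s=((i,j,h),r)$, add the links $p_{i,j}\to a_s$ and $c_s\to d_{h,r}$.

**Step 4:** Add a **buffer** of $m+3$ layers with $k+1$ nodes each. Link every node of a layer to every node of the next. Link every node of the last layer to the first node of every track.

**Step 5:** Let $N_0$ be the number of nodes so far. For large $k$ we have $N_0\le(k+1)(m+6)+mL+mn\le2k^{7/6}$. Add $N-N_0$ further nodes.

**Step 6:** Give each unmeasured node outside the buffer links to distinct nodes of the first layer, until it has $k+1$ outgoing links. Before this step it has at most $mn+1$.

**Output:** A network $\mathcal G_{k,N}$.

The buffer supplies the required connectivity, but signals pass through it slowly. The early response of the network is therefore determined by which switch nodes have failed.

**Theorem 4 (Main Result).** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $N\ge2k^{7/6}$, the network $\mathcal G_{k,N}$ is tight and $k$-robust, and it has a $k$-faithful instantiation over $\mathbb F_q$ only if*
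$$q>2^{k^{1/6}/6}.$$
*In particular, $q>2^{N^{1/7}/7}$ when $N=\lceil2k^{7/6}\rceil$.*

The proof compares two counts. Failures on the probe tracks confine the values of $D$ transfer functions to a sparse subset of a $D$-dimensional space. Failures on the switch tracks produce too many values for such a subset to contain. We first prove the lemmas behind these counts.

### B. Counting Lemmas

In Lemmas 2 and 3, $m$ is sufficiently large, $n=m+1$, $\tau=\lfloor m^{1/3}\rfloor$, and $\mathbb F=\mathbb F_Q$ with
$$2^{m/10}\le Q\le2^{m/5}.\tag{3}$$
Consider arrays with $m$ rows whose entries are vectors in $\mathbb F^n$. A **transversal** consists of one entry from each row. An array is **free** if all its transversals are linearly independent. The **deficiency** of a distribution $\mu$ on $\mathbb F^n$ is $n\log Q-H(\mu)$.

The next proof adapts the density-restoring partition of [13] to subspaces. It then uses the collision argument of the leftover hash lemma [14].

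**Lemma 2 (Independent Samples).** *Let $\mu_1,\dots,\mu_m$ be distributions on $\mathbb F^n$ with total deficiency at most $\tau m\log Q$. Form an $m\times2$ array of independent samples, with both samples in row $i$ drawn from $\mu_i$. This array is free with probability at most $1/2$.*

**Proof.** *Partition.* Put $\theta=100\tau$ and $w=2\theta+2$. Call $x$ heavy for $\mu_i$ if $\mu_i(x)>Q^{\theta-n}$. The deficiency of $\mu_i$ equals $\sum_x\mu_i(x)\log(Q^n\mu_i(x))$, and the negative terms of this sum total at least $-1$. Hence
$$\sum_i\mu_i(\text{heavy})\le\frac{\tau m\log Q+m}{\theta\log Q}\le\frac m{50}.$$

For each $i$, start with the set $R$ of points that are not heavy. While $\mu_i(R)\ge1/Q$, choose a subspace $V$ of largest codimension $c$ such that $\mu_i(R\cap V)\ge Q^{-c/2}\mu_i(R)$. Declare $R\cap V$ a **piece** with **annihilator** $V^\perp$, and remove it from $R$.

Since $Q^{-c/2-1}\le\mu_i(R\cap V)\le Q^{\theta-c}$, we have $c\le w$. The law $\kappa$ of a sample conditioned on this piece therefore satisfies
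$$\dim V^\perp\le w,\qquad \max\kappa\le Q^{w-n},\qquad \kappa\{x:\xi\cdot x=0\}\le Q^{-1/2}\ \text{ for }\xi\notin V^\perp.\tag{4}$$
The last inequality follows from the maximality of $c$.

Call a row regular if both its samples lie in pieces. The expected number of irregular rows is at most $2(m/50+m/Q)\le m/20$. With probability at least $4/5$, there are at most $m/4$ of them. Condition on which piece, if any, contains each sample, and assume that this bound holds. The samples remain independent. It suffices to show that the array is now free with probability $o(1)$, uniformly in the conditioning.

*Selection.* Perform $2w+2$ rounds. Each round starts with $Z=\mathbb F^n$. While some sample in an unused regular row has an annihilator that does not contain $Z$, select that sample, mark its row as used, and intersect $Z$ with its annihilator.

A round uses at most $w+1$ rows, so all rounds use at most $2(w+1)^2\le m/4$ rows. Let $I$ be the set of unused regular rows, so that $r=|I|\ge m/2$. Also select the first sample of each irregular row. Exactly one sample has now been selected from each row outside $I$. The selected positions depend only on the conditioning.

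Let $W$ be the intersection of the annihilators of all samples in rows of $I$, and let $B$ be the span of the selected samples. Every round ends with $Z\subseteq W$. Thus, for $\xi\notin W$, every round selects a sample whose annihilator omits $\xi$. By (4) and independence,
$$\Pr(\xi\in B^\perp)\le Q^{-w-1}\qquad(\xi\notin W).\tag{5}$$

*Projection.* Let $\pi$ be the quotient map by $B$. The samples in rows of $I$ lie in $W^\perp$ and are independent of $B$. Fix a nontrivial additive character $\psi$ of $\mathbb F$. Each nontrivial character of $\pi(W^\perp)$ is induced by $x\mapsto\psi(\xi\cdot x)$ for some $\xi\in B^\perp\setminus W$. For such a sample with law $\kappa$, (2), (4), and (5) give
$$\mathbb E_B\,\|\pi\kappa-\mathrm{unif}_{\pi(W^\perp)}\|_1^2\le Q^{-w-1}\,Q^n\,Q^{w-n}=1/Q.$$
Consequently, replacing the $2r$ projected samples by independent uniform vectors in $\pi(W^\perp)$ changes any probability by at most $mQ^{-1/2}=o(1)$.

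*Dependence.* If the selected samples are linearly dependent, the array is not free. Otherwise $\dim\pi(W^\perp)\le n-(m-r)=r+1$.

Consider the linear combinations that use exactly one projected sample from each row of $I$, with all coefficients nonzero and the first equal to 1. There are $2^r(Q-1)^{r-1}$ of them. Their coefficient vectors in $\mathbb F^{2r}$ are pairwise nonproportional, so for uniform samples their values are uniform and pairwise independent. By (3), the expected number that vanish is at least
$$2^rQ^{-2}(1-1/Q)^{r-1}\ge2^{m/10-1}.$$
By Chebyshev's inequality, one of them vanishes with probability $1-o(1)$. Its samples and the selected samples form a dependent transversal. ∎

Point sets in general position in the plane have been counted with hypergraph containers [15]. Here the dimension grows, and we use the conditioning method known as correlation rounding [16] instead.

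**Lemma 3 (Free Arrays).** *With $L=m^3$ and $D=mLn$, the number $\Gamma$ of free $m\times L$ arrays satisfies $\Gamma\le(2^{-\tau/80}Q)^D$.*

**Proof.** Let $X=(x_{ij})$ be a uniformly random free array, and let $X_{\le j}$ denote its first $j$ columns. The law of $X$ is invariant under permuting the entries of any one row. Therefore
$$G_j=\sum_{i=1}^mH(x_{i,j+1}\mid X_{\le j})\qquad(0\le j<L)$$
is nonincreasing in $j$. Also $G_j\le G:=mn\log Q$, and $\log\Gamma\le\sum_jG_j$.

Put $\Delta=\frac12\tau m\log Q$ and $J=2\lfloor L/4\rfloor$. Suppose that $G_J>G-\Delta$. Then some even $j<J$ has
$$G_j-G_{j+2}\le2\Delta/J=O(m^{-2/3}).$$
Given $X_{\le j}$, let $P$ be the law of columns $j+1$ and $j+2$. Let $P'$ be the product of its $2m$ marginals. The two marginals in row $i$ coincide, and we call them $\mu_i$.

Expand the conditional entropy of these two columns entry by entry. Exchanging an entry of row $i$ with $x_{i,j+3}$ shows that its term is at least $H(x_{i,j+3}\mid X_{\le j+2})$. Hence
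$$\mathbb E\,\mathrm{KL}(P\|P')\le2G_j-2G_{j+2}=o(1).$$
The expected total deficiency of the $\mu_i$ is $G-G_j<\Delta$. By Markov's inequality, some value of $X_{\le j}$ gives both total deficiency at most $2\Delta$ and $\mathrm{KL}(P\|P')<1$. But $P$ is supported on free arrays, so Lemma 2 gives $\mathrm{KL}(P\|P')\ge1$. This is a contradiction.

Thus $G_j\le G-\Delta$ for all $j\ge J$, and
$$\log\Gamma\le LG-\frac{L\Delta}2=D\Big(\log Q-\frac{\tau\log Q}{4n}\Big).$$
Finally, $\log Q\ge m/10\ge n/20$. ∎

The last lemma is a Schwartz–Zippel bound that tolerates small perturbations of the grid points. It is in the spirit of Oesterlé's bound for $p$-adic zero sets [17].

**Lemma 4 (Perturbed Grids).** *Let $P$ be a nonzero polynomial in $D$ variables over the Laurent series field $\mathbb F((z))$, of degree less than $E$ in each variable. Let each of $Y_1,\dots,Y_D\subset\mathbb F[[z]]$ consist of $M$ series that are pairwise incongruent modulo $z^\nu$. If every $y\in\prod_eY_e$ is congruent modulo $z^\nu$ to a zero of $P$ in $\mathbb F[[z]]^D$, then $M\le D(E-1)$.*

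**Proof.** For a grid point $y$, consider $P(y+z^\nu u)$ as a polynomial in $u=(u_1,\dots,u_D)$. Scale it by a power of $z$ so that its coefficients lie in $\mathbb F[[z]]$ and are not all divisible by $z$. Let $P_y\in\mathbb F[u]$ be its reduction modulo $z$. This polynomial is nonzero and has a zero, so $\sum_e\deg_{u_e}P_y\ge1$.

Fix $e$ and the coordinates $y_{e'}$ with $e'\ne e$. Substitute $y_{e'}+z^\nu u_{e'}$ for those variables of $P$. This gives a nonzero univariate polynomial $f$ of degree less than $E$ over $\mathbb F'((z))$, where $\mathbb F'=\mathbb F(u_{e'}:e'\ne e)$. Extend the order of vanishing in $z$ to a splitting field of $f$, and write
$$f(y_e+z^\nu u_e)=c\prod_\zeta(z^\nu u_e+y_e-\zeta).$$
After scaling, a factor reduces to a polynomial of degree one if $\operatorname{ord}(y_e-\zeta)\ge\nu$, and to a nonzero constant otherwise. Hence $\deg_{u_e}P_y$ is the number of roots $\zeta$ with $\operatorname{ord}(y_e-\zeta)\ge\nu$. Each root is counted for at most one $y_e\in Y_e$, so these degrees sum to at most $E-1$ along the grid line.

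Summing over all grid lines gives $M^D\le DM^{D-1}(E-1)$. ∎

### C. Proof of the Main Result

**Proof of Theorem 4.** We first check that the network is robust. We then derive a contradiction from a $k$-faithful instantiation over a small field.

*Robustness.* After at most $k$ failures, some track is intact and every buffer layer has a survivor. Hence every surviving buffer node reaches a measured sensor.

The links of any other surviving unmeasured node begin $k+1$ disjoint routes. Each route is a single node of the first layer, or follows a track to its end, or follows a delay line and then the track of $b_h$. One of these routes is intact. The network is therefore $k$-robust, and it is tight by construction.

*Transfer functions.* Suppose that $A$ is $k$-faithful over $\mathbb F_q$ with $q\le2^{m/5}$. Let $Q$ be the largest power of $q$ not exceeding $2^{m/5}$. Then (3) holds, and we work over $\mathbb F=\mathbb F_Q$. All link weights are nonzero by Lemma 1.

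For $\sigma\in\{0,1\}^{\mathcal I\times[m]}$, let $K=K_\sigma$ consist of the buffer, the nodes $d_{h,r}$, all nodes $a_s$, and those $c_s$ with $\sigma_s=1$. For $e=(i,j,h)\in\mathcal I$, define
$$g^\sigma_e(\lambda)=A_{b_h,K}\,(\lambda I-A_{K,K})^{-1}A_{K,p_{i,j}}.$$
These rational functions have the common denominator $\chi_\sigma=\det(\lambda I-A_{K,K})$. Both $\chi_\sigma$ and the numerators have degree at most $N_0$.

*Their values lie in sparse sets.* Let $\Lambda$ be the set of elements of $\mathbb F$ that are not self-loop weights on a probe track. For $\lambda\in\Lambda$, define nonzero scalars
$$\rho_{i,1}=1,\qquad \rho_{i,l+1}=\rho_{i,l}\,\frac{A_{p_{i,l+1},p_{i,l}}}{\lambda-A_{p_{i,l+1},p_{i,l+1}}}.$$
For $y\in\mathbb F^{\mathcal I}$, write $y_{il}=(y_{(i,l,h)})_{h=0}^m\in\mathbb F^n$. Let $\delta_0,\dots,\delta_m$ be the unit vectors of $\mathbb F^n$, and put
$$v_{ij}(y)=(A_{b_i,b_i}-\lambda)\delta_i+\sum_{l\le j}\rho_{i,l}\,y_{il}\qquad(i\in[m],\ j\in[L]).$$
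The map $y\mapsto(v_{ij}(y))$ is a triangular affine bijection onto the set of $m\times L$ arrays. Let $S_\lambda$ be the preimage of the free arrays. It has $\Gamma$ elements and does not depend on $\sigma$. We claim that
$$g^\sigma(\lambda)\in S_\lambda\quad\text{whenever }\lambda\in\Lambda\text{ and }\chi_\sigma(\lambda)\ne0.\tag{6}$$

Otherwise, $\sum_i\eta_i\,v_{i,j_i}(g^\sigma(\lambda))=0$ for some $j_1,\dots,j_m\in[L]$ and some $\eta\ne0$. Let the following $k$ sensors fail:

- $p_{i,j_i+1}$ for each $i$;
- $c_s$ when $\sigma_s=0$, and $o_s$ when $\sigma_s=1$;
- all idle nodes.

Define a vector $\mathbf x$ by
$$\mathbf x_{p_{i,l}}=\eta_i\rho_{i,l}\quad(l\le j_i),\qquad \mathbf x_K=(\lambda I-A_{K,K})^{-1}\sum_i\sum_{l\le j_i}A_{K,p_{i,l}}\,\eta_i\rho_{i,l},$$
with all other entries zero. This vector is nonzero and vanishes on the measured sensors.

The equation $A\mathbf x=\lambda\mathbf x$ holds on $K$ by definition. It holds at $p_{i,l}$ for $2\le l\le j_i$, because the only link into that node comes from $p_{i,l-1}$. All links into $b_0,\dots,b_m$ come from $K$, so the entries of $A\mathbf x-\lambda\mathbf x$ at these nodes form the vector $\sum_i\eta_i\,v_{i,j_i}(g^\sigma(\lambda))=0$. No other surviving node receives a link from the support of $\mathbf x$. By Theorem 1 the surviving system is unobservable. This contradiction proves (6).

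*Interpolation.* This step follows Sudan's list decoding method [18]. Let $E=\lfloor Q/(2N_0D)\rfloor$. Since $N_0D$ is bounded by a polynomial in $m$, we have $E\ge Q/(4N_0D)$ and $2^{\tau/80}>8N_0D$ for large $k$. Lemma 3 then gives $\Gamma<E^D/2$.

Consider polynomials $P(\lambda,y)$ over $\mathbb F$ of degree less than $Q/2$ in $\lambda$ and less than $E$ in each $y_e$. They form a space of dimension at least $QE^D/2>Q\Gamma$. Hence some nonzero $P$ in this space vanishes at all points $(\lambda,y)$ with $\lambda\in\Lambda$ and $y\in S_\lambda$.

For each $\sigma$, the expression
$$\chi_\sigma(\lambda)^{D(E-1)}P(\lambda,g^\sigma(\lambda))$$
is a polynomial in $\lambda$ of degree less than $Q/2+N_0D(E-1)\le Q-N_0$. Since $K$ is disjoint from the probe tracks, (6) excludes at most $N_0$ values of $\lambda$. The polynomial therefore has at least $Q-N_0$ roots. Thus
$$P(\lambda,g^\sigma(\lambda))=0\ \text{ in }\mathbb F(\lambda)\text{, for every }\sigma.\tag{7}$$

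*The transfer functions form a perturbed grid.* Expand $g^\sigma_e$, where $e=(i,j,h)$, in powers of $z=1/\lambda$. The coefficient of $z^t$ is the total weight of the walks from $p_{i,j}$ to $b_h$ with $t$ intermediate visits, all in $K$. Self-loops may be used.

A walk that meets the buffer must cross all its layers, so it has $t\ge m+3$. Apart from self-loops, every other walk is
$$p_{i,j}\to a_s\to c_s\to d_{h,r}\to\cdots\to d_{h,1}\to b_h$$
for some $s=(e,r)$ with $\sigma_s=1$. Therefore
$$g^\sigma_e\equiv\sum_{r=1}^m\sigma_{(e,r)}\,\gamma_{e,r}\pmod{z^{m+3}},$$
where the series $\gamma_{e,r}$ does not depend on $\sigma$. Its order is exactly $r+2$, because the link weights are nonzero.

The $2^m$ subset sums of $\gamma_{e,1},\dots,\gamma_{e,m}$ are thus pairwise incongruent modulo $z^{m+3}$. Let $Y_e$ be the set of these sums. Different indices $e$ use different coordinates of $\sigma$, so every point of $\prod_eY_e$ is congruent to some $g^\sigma$.

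Regard $P$ as a nonzero polynomial in $y$ over $\mathbb F((z))$. By (7) and Lemma 4,
$$2^m\le D(E-1)<Q\le2^{m/5},$$
which is impossible. Hence $q>2^{m/5}$, and both stated bounds follow for large $k$. ∎

**Remark 3 (Random Instantiation).** *Theorem 4 is consistent with the observation in [1] that random weights succeed with probability tending to one as $q\to\infty$ on a fixed network. It shows that this probability can be exactly zero for all $q\le2^{N^{1/7}/7}$.*

### D. Acyclic Networks

Construction 1 feeds the probe tracks back into their own first nodes. Some feedback is essential.

**Theorem 5 (Acyclic Case).** *Suppose the links of a $k$-robust network form no directed cycle, and let $q\ge2(k+1)N$. Then the network has a $k$-faithful instantiation over $\mathbb F_q$. Conversely, for each $N\ge k+2$, some tight acyclic $k$-robust network requires $q\ge N-k-1$.*

**Proof.** Number the sensors so that links go from smaller to larger numbers. Give the self-loops distinct weights. Keep $k+1$ links leaving each unmeasured sensor, and give all other links weight zero. We choose the weights leaving $s$ for $s=1,2,\dots$ in turn.

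Suppose the finished system is unobservable after a failure $U$ with $|U|\le k$. Its matrix is triangular, so it has an eigenvector $\mathbf x$ over $\mathbb F_q$ with zero output. Let $v$ and $s$ be the first and last nodes of its support. Then $s$ is unmeasured and the eigenvalue is $A_{vv}$. Scale so that $\mathbf x_v=1$. For $v<u\le s$,
$$\mathbf x_u=\begin{cases}0,&u\in U,\\ (A_{vv}-A_{uu})^{-1}\sum_{u'<u}A_{uu'}\mathbf x_{u'},&u\notin U.\end{cases}\tag{8}$$
Thus $\mathbf x$ is determined by $s$, the set $Z=\{v\}\cup\{u\in U:v<u<s\}$, and the weights chosen before step $s$.

At least $|Z|-1$ failures precede $s$, so at least $|Z|$ of its $k+1$ retained out-neighbors survive. Each surviving one, say $w$, satisfies
$$A_{ws}\mathbf x_s+\sum_{u<s}A_{wu}\mathbf x_u=0.\tag{9}$$

Call a choice at step $s$ bad if, for some such set $Z$, the vector defined by (8) has $\mathbf x_s\ne0$ and satisfies (9) for at least $|Z|$ retained out-neighbors. Each equation (9) prescribes a different weight. Whatever the earlier choices, uniformly random weights are therefore bad with probability at most
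$$\sum_{j\ge1}\binom Nj\binom{k+1}jq^{-j}\le e^{(k+1)N/q}-1<1.\tag{10}$$
A bad choice can thus be avoided at every step, and the resulting instantiation is $k$-faithful.

For the converse, link each of $N-k-1$ unmeasured sensors to the same $k+1$ measured sensors, and let $k$ of the latter fail. If two unmeasured sensors have equal self-loop weights, some nonzero vector supported on them cancels at the remaining measured sensor. It is an eigenvector with zero output. Hence these $N-k-1$ weights must be distinct. ∎

**Remark 4 (Implementation).** *Under the hypotheses of Theorem 5, summing (10) over $s$ shows that distinct self-loop weights and independent uniform weights on the retained links are $k$-faithful with probability at least $1-2(k+1)N^2/q$.*

### E. Failures beyond the Guarantee

The simulations in [1] count a network as operational whenever its structure survives. The next theorem shows that realizing all of this additional robustness can be expensive even for small $k$.

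**Theorem 6 (Additional Failures).** *Let $k,L,r$ be positive integers, $N=16L+k+7$, and $M=\sum_{i\le r}\binom{L-1}i$. Suppose that $M\ge20(40N)^6$. Then some tight $k$-robust network with $N$ sensors has a $(k+8r)$-faithful instantiation over $\mathbb F_q$ only if $q>(M/20)^{4/3}$.*

**Proof.** *Construction.* A **comb** is a path $s_1\to\cdots\to s_L$ together with **teeth** $u_1,\dots,u_L$. Each $s_j$ links to $u_j$, and every tooth links to a common **target**. The node $s_1$ is the **entry**.

A **block** consists of a path $h_1\to h_2\to h_3$ and four combs. The nodes $h_1,h_2,h_3$ link to the entries of combs 1, 3, 4, respectively. The target of comb 1 is the entry of comb 2, and the target of the other three combs is $h_1$.

Take two blocks, and link both copies of $h_3$ to one measured sensor $w$. Add $k$ more measured sensors, called hubs. Each unmeasured node so far has one or two outgoing links. Link it to all $k$ hubs in the first case, and to the first $k-1$ hubs in the second.

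Suppose at most $k$ sensors fail. If one of the first $k-1$ hubs survives, every unmeasured node links to it. If all hubs fail, the blocks are intact and reach $w$. Otherwise the last hub survives and at most one non-hub has failed. The teeth and the nodes $s_L$ link to the last hub. Every other unmeasured node has two paths, sharing only their start, that end at a tooth or at $w$. Hence the network is $k$-robust and tight.

*Comb gains.* Suppose a $(k+8r)$-faithful instantiation exists with $q\le(M/20)^{4/3}$. Let $Q$ be the largest power of $q$ within this bound. Then $Q\ge(M/20)^{2/3}\ge(40N)^4$. All link weights are nonzero by Lemma 1.

Let all hubs fail, together with a set $T$ of at most $r$ of the first $L-1$ teeth in each of the eight combs. The structure survives, because every $u_L$ remains. The transfer function of a comb, from the input at its entry to the input it delivers to its target, is
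$$f_T(\lambda)=\sum_{j:\,u_j\notin T}\frac{c_j}{(\lambda-A_{u_ju_j})\prod_{i\le j}(\lambda-A_{s_is_i})},\qquad c_j\ne0.$$
The summands have different orders at infinity, so the $M$ functions $f_T$ are distinct. Restrict $\lambda$ to the elements of $\mathbb F_Q$ that are not self-loop weights. Any two of the functions agree at fewer than $2L$ such points.

Let $p(\lambda)$ be the probability that two independent uniform choices of $T$ give the same value at $\lambda$. Then $\sum_\lambda p(\lambda)\le Q/M+2L$, and the comb takes at least $1/p(\lambda)$ values at $\lambda$. The number of points where it takes at most $Q^{3/4}$ values is therefore at most
$$Q^{3/4}(Q/M+2L)\le Q/10.$$
Since $8Q/10+N<Q$, there is a $\lambda$ at which each of the eight combs takes more than $Q^{3/4}$ values.

*A common eigenvalue.* Fix this $\lambda$ and a block. Set $\mathbf x_{h_1}=1$, and solve the eigenvalue equations successively at the other surviving nodes of the block. This is possible because every cycle of links in the block passes through $h_1$. The remaining equation, at $h_1$, reads
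$$\lambda-A_{h_1h_1}=\alpha_1f^{(1)}_{T_1}(\lambda)f^{(2)}_{T_2}(\lambda)+\alpha_2f^{(3)}_{T_3}(\lambda)+\alpha_3f^{(4)}_{T_4}(\lambda),$$
where the $\alpha_i$ are nonzero and independent of $T_1,\dots,T_4$. After rescaling and translating the sets of values, Theorem 3 provides sets $T_1,\dots,T_4$ that satisfy it.

Doing this in both blocks gives two nonzero vectors with disjoint supports. Each satisfies the eigenvalue equation at every surviving node except possibly $w$. Some nontrivial combination satisfies it at $w$ as well, and has zero output. By Theorem 1, this contradicts faithfulness. ∎

**Remark 5 (Tightness).** *For fixed $k$ and fixed $r\ge7$, the hypothesis of Theorem 6 holds for large $L$. With $\ell=k+8r$, it gives $q=\Omega(N^{(\ell-k)/6})$, while Remark 2 gives $O(N^{\ell+2})$. For $k=1$ and $r=L-1$, it shows that $N$-faithful weights can require $q\ge2^{N/12-O(1)}$, while $q\ge N^22^N$ always suffices.*

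## V. Conclusions

This paper studied the field size needed to turn a structurally robust network into one with fixed scalar weights that stay observable under failures. For acyclic designs, $O(\log N)$ bits per value suffice at every robustness level. For general minimum cost designs, with $k$ allowed to grow, the worst case lies between $\Omega(N^{1/7})$ and $O(N)$ bits. A designer who minimizes link cost alone may therefore obtain a network that needs very long words.

The lower bound of Theorem 4 is asymptotic. The constant $k_0$ given by the proof is very large, and the exponents have not been optimized. The theorem also gives no superlinear bound when $k$ is fixed and $N$ grows. In that regime, the worst-case field size for $k$-faithful weights on $k$-robust networks with cycles remains between $N-k-1$ and $O(N^{k+2})$.
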